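# Cores and nucleoli of coarsely convex games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convexity makes the core and the nucleolus of a cooperative game efficiently computable, but increasing returns may hold for groups while failing for individuals. We study *$k$-coarsely convex games*, in which the convexity inequality is required only when each of two coalitions has at least $k$ members outside the other. We consider integer-valued games given by a value oracle. For every fixed $k$, we decide core nonemptiness, find a least-core allocation, and compute the nucleolus (when imputations exist) in deterministic quasi-polynomial time. When $2\le k\le n/2$ varies with the number $n$ of players and worths have polynomially many bits, core nonemptiness can be decided in time $2^{o(n)}$ if and only if $k=o(n)$. For the subclass of $k$-distant convex games, we compute the nucleolus in polynomial time for every fixed $k$. The main tool is an extension of submodular function minimization to functions that are submodular only at large scales.

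## 1 Introduction

A transferable-utility (TU) game has exponentially many coalitions, and both the core and the nucleolus (Schmeidler, 1969) are defined by comparing all of them. Computing these solutions therefore requires some structure. The standard assumption is convexity (Shapley, 1971), which requires

$$v(S\cup T)+v(S\cap T)\ge v(S)+v(T) \tag{1}$$

for all coalitions $S$ and $T$. Under convexity, a coalition with the largest excess can be found by submodular function minimization (Grötschel, Lovász, and Schrijver, 1988), and the nucleolus can be computed in polynomial time (Faigle, Kern, and Kuipers, 2001).

Bando, Hirai, Imamura, and Mizutani (2026a) ask how much of the theory of convex games survives when (1) fails locally. They use the *$k$-distant convexity* of Mizutani (2024), which requires (1) only when $|S\triangle T|\ge k$. They characterize core nonemptiness for $k=3$, and they list larger $k$, the least core, and the nucleolus among the open directions.

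Simple indivisibilities, however, violate (1) at almost the largest possible distance.

**Example 1.** Workers operate in crews of two, and $m$ crews produce $g(m)=2^m-1$. Thus $v(S)=g(\lfloor |S|/2\rfloor)$. If $n\ge3$ is odd, worker 1 contributes one unit to $\{2\}$ and nothing to $N\setminus\{1\}$. Hence (1) fails for $S=\{1,2\}$ and $T=N\setminus\{1\}$, and the game is not $k$-distant convex for any $k<n$. Yet (1) holds whenever $|S\setminus T|\ge2$ and $|T\setminus S|\ge2$, because then $v(S\cup T)\ge2\max\{v(S),v(T)\}$.

In this example, groups are complements although individuals need not be. We call a game *$k$-coarsely convex* if (1) holds whenever both $S\setminus T$ and $T\setminus S$ have at least $k$ members. Our question is whether complementarity between large groups is by itself enough for computation. We answer it for integer-valued games given by a value oracle.

First, for every fixed $k$, a coalition with the largest excess can be found in quasi-polynomial time. The same then holds for deciding core nonemptiness and finding a least-core allocation (Theorem 1). For worths with polynomially many bits and $2\le k\le n/2$, the running time is $2^{O(k\log^2(n/k))}$, while $2^{\Omega(k\log(n/k))}$ evaluations are necessary (Proposition 1). In particular, convexity at any sublinear scale gives a subexponential algorithm, and convexity at a linear scale does not.

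Second, for every fixed $k$, the nucleolus can be computed in quasi-polynomial time for $k$-coarsely convex games, and in polynomial time for $k$-distant convex games (Theorem 2). The latter result settles the polynomial-time solvability of the nucleolus in the games of Bando et al. (2026a). We do not obtain polynomial time for coarsely convex games with $k\ge2$.

We also apply the results to games with increasing returns that are subject to arbitrary coalition-specific costs or productivity shocks of bounded size.

The next subsection discusses earlier work. Section 2 gives the model, Section 3 the main results, and Section 4 the applications. Section 5 concludes, and the appendices contain the remaining proofs.

### 1.1 Related literature

The closest result is due to Mizutani (2024, Theorem 1.5): an integer-valued $k$-distant convex function with absolute values at most $M$ can be maximized in time polynomial in $n^k$ and $\log M$. This yields algorithms for the core and the least core of $k$-distant convex games. It extends work of Mizutani and Yoshida (2024) on $2/3$-submodular functions, whose game-theoretic counterpart is studied by Bando et al. (2026b).

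The proof in Mizutani (2024) uncrosses a dual solution and shows that its support lies near a chain known in advance. The core criterion of Bando et al. (2026a) rests on the same phenomenon. We also use uncrossing, but this localization fails for coarsely convex games (Example 2). We replace it with a recursion on the number of players.

The nucleolus algorithm of Faigle et al. (2001) uses the fact that the prekernel of a convex game is a single point (Maschler, Peleg, and Shapley, 1972). See Maggiorano, Sosso, and Stauffer (2025) for recent algorithms for convex games. This fact already fails for $3$-distant convex games: the glove market with two players on each side is $3$-distant convex, and its prekernel contains a segment.

We use instead the reduction of Könemann and Toth (2020) to optimization outside a linear subspace. The idea of solving such a constrained problem by fixing a few elements and dropping the constraint comes from Goemans and Ramakrishnan (1995). It was developed further by Nägele, Sudakov, and Zenklusen (2019) and Mizutani (2026). Their algorithms assume full submodularity.

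## 2 Model

Let $N=\{1,\dots,n\}$. A *TU game* is a pair $(N,v)$ with $v:2^N\to\mathbb R$ and $v(\emptyset)=0$. For $x\in\mathbb R^N$, write $x(S)=\sum_{i\in S}x_i$. The *excess* of $S$ at $x$ is $v(S)-x(S)$.

Among vectors with $x(N)=v(N)$, the *core* consists of those with no positive excess. The *least core* consists of those minimizing the largest excess over $S\ne\emptyset,N$. An *imputation* also satisfies $x_i\ge v(\{i\})$ for all $i$. If imputations exist, the *nucleolus* is the unique one that lexicographically minimizes the nonincreasingly ordered vector of excesses.

**Definition 1.** Fix a positive integer $k$. Two sets $S,T\subseteq N$ *cross* if $|S\setminus T|\ge k$ and $|T\setminus S|\ge k$. A set function, or a game, is *$k$-coarsely convex* if it satisfies (1) for all crossing pairs.

For $k=1$ this is convexity, and every $2k$-distant convex function is $k$-coarsely convex. Both classes are closed under sums, positive scaling, addition of additive functions and constants, and the substitution $S\mapsto N\setminus S$. They are also closed under restriction to an *interval* $[A,B]=\{S\mid A\subseteq S\subseteq B\}$. We regard such a restriction as a function of the *free players* $B\setminus A$.

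The core of a $3$-distant convex game with imputations is nonempty if and only if one inequality on the coalitions of sizes $n-1$ and $n$ holds (Bando et al., 2026a). No criterion of this kind is available here.

**Example 2.** Partition $N$ into $X$ and $Y$, each with at least two players, and fix $i\in X$ and $j\in Y$. The game

$$u(S)=|S\cap\{i\}|-|S\cap\{j\}|-|S\cap X||X\setminus S|-|S\cap Y||Y\setminus S|$$

is convex. Obtain $v$ by raising the worth of every singleton to $0$. When $k=2$, a singleton can occur in a required inequality only as $S\cap T$, so $v$ is $2$-coarsely convex. The only imputation is $0$, and the only coalition blocking it is $X$. Thus the core is empty because of a single coalition, which can have any size from $2$ to $n-2$.

Throughout, algorithms receive $k$, a value oracle for an integer-valued function, and an integer bound $M\ge2$ on its absolute values. They are deterministic, and an evaluation counts as one step. We write $\log$ for the logarithm to base 2. All constants in $O(\cdot)$ are absolute.

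## 3 Main results

### 3.1 The core and the least core

**Theorem 1.** *Let $1\le k\le n/2$. An integer-valued $k$-coarsely convex function with absolute values at most $M$ can be maximized in time*

$$\big((n/k)^k\log M\big)^{O(\log(n/k))}. \tag{2}$$

*For a game with such a characteristic function, one can decide core nonemptiness, find a core allocation if one exists, and find a least-core allocation within a bound of the same form.*

The dependence on $k$ cannot be improved much.

**Proposition 1.** *Let $2\le k\le n/2$. Deciding core nonemptiness for $\{0,1\}$-valued $k$-coarsely convex games requires at least $\binom n{k-1}\ge(n/k)^{k/2}$ evaluations in the worst case.*

*Proof.* For $|H|=k-1$, let $v_H(H)=1$ and $v_H(S)=0$ otherwise. The set $H$ crosses no set, so $v_H$ is $k$-coarsely convex. Its core is empty, since $x\ge0$ and $x(N)=0$ exclude $x(H)\ge1$. The zero game has a nonempty core, and distinguishing it from every $v_H$ requires evaluating every $H$. ∎

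Comparing the two bounds gives the following thresholds.

**Corollary 1.** *Let $2\le k=k(n)\le n/2$, and let $\log M$ be polynomially bounded in $n$. Core nonemptiness for integer-valued $k$-coarsely convex games can be decided in time $2^{o(n)}$ if and only if $k=o(n)$. It can be decided in quasi-polynomial time if and only if $k\le(\log n)^{O(1)}$.*

The idea behind Theorem 1 is as follows. A cutting-plane method for maximizing $f$ needs affine upper bounds on $f$. If an affine function equals $f$ at a set $T$, then (1) shows that it is an upper bound as soon as it is one on the sets not crossing $T$. When $T$ is neither very small nor very large, checking those sets is a problem on substantially fewer players.

Such a $T$ need not exist if the point to be cut off has nearly equal coordinates. We therefore run many cutting-plane searches together. We cut at a mixture of their current points whose coordinates are sufficiently unequal, and this advances at least one search.

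We now prove the theorem. Let $f$ be the function to be maximized, and put

$$K=128k,\qquad Q=(n/k)^k\log M,\qquad \Lambda=(n+1)!\,M+1,\qquad q=8n^2(2n+3).$$

Note that $Q\ge n$. If $n\le4K$, we enumerate all sets, so assume $n>4K$. Call $S$ *profitable* if $f(S)\ge1$. By binary search on a constant subtracted from $f$, which changes $M$ only by a constant factor, it suffices to find a profitable set or conclude that none exists.

A *recursive call* maximizes an integer-valued $k$-coarsely convex function with at most $63n/64$ free players and absolute values at most $M\cdot2^{O(n\log n)}$. A procedure is *cheap* if it uses $Q^{O(1)}$ recursive calls and $Q^{O(1)}$ further time.

Let $\chi_S$ be the characteristic vector of $S$. For an affine function $y(w)=y_0+\sum_i y_iw_i$, write $y(S)=y(\chi_S)$. A *lottery* $\mu$ is a probability distribution on $2^N$. Its *mean* is $\sum_S\mu_S\chi_S$, and its *value* is $f(\mu)=\sum_S\mu_Sf(S)$.

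We use the ellipsoid method in the following form.

**Lemma 1** (Grötschel et al., 1988, Theorem 3.2.1). *Given a rational box and a rational $\rho>0$, there is a procedure that repeatedly proposes a point of the box and receives a rational linear inequality violated by that point. It halts after a number of proposals polynomial in the encoding lengths of the box and $\rho$. When it halts, no cube of side $\rho$ inside the box satisfies all the inequalities received. Its running time is polynomial in these lengths and those of the inequalities.*

A *guess* is a pair $(A,B)$ of disjoint sets of size $K$. A point $w\in[0,1]^N$ *agrees* with it if $w$ equals $1$ on $A$ and $0$ on $B$. A point $w$ is *spread* if there are at least $3n/64$ disjoint pairs $\{i,i'\}$ with $|w_i-w_{i'}|\ge K/(2n)$. A set $T$ is *medium* if $n/64\le|T|\le63n/64$.

**Lemma 2.** *Let $(A_1,B_1),\dots,(A_m,B_m)$ be pairwise disjoint guesses covering at least $n/2$ players, and let $w^j$ be a rational point agreeing with $(A_j,B_j)$. Then a spread convex combination of $w^1,\dots,w^m$ can be found in polynomial time.*

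*Proof.* Match the members of each $A_j$ with those of $B_j$. This gives $Km\ge n/4$ disjoint pairs. We use the fourth moment method (see Berger, 1997). Let $\sigma_1,\dots,\sigma_m$ be four-wise independent uniform signs on an explicit sample space of polynomial size (Alon, Babai, and Itai, 1986). For a matched pair $\{i,i'\}$, write

$$Z=\sum_j(1+\sigma_j)(w^j_i-w^j_{i'})=c+\sum_j\sigma_j\gamma_j.$$

Some $\gamma_j$ has absolute value $1$. Hence $\mathbb EZ^2=c^2+\sum_j\gamma_j^2\ge1$, and expansion gives $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality, applied to $Z^2$, yields $\Pr(|Z|\ge1/2)\ge3/16$.

Thus some sample point has $|Z|\ge1/2$ for at least $3n/64$ pairs, and we find it by enumeration. Take weights proportional to $1+\sigma_j$. Since $0<\sum_j(1+\sigma_j)\le2m\le n/K$, the resulting point is spread. ∎

The next lemma produces the set on which the recursion is based.

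**Lemma 3.** *Let $\mu$ be a rational lottery on at most $n+1$ sets whose mean $w$ is spread. In polynomial time, one can find a lottery with mean $w$, value at least $f(\mu)$, and $O(n^2)$ sets in its support, which gives probability at least $1/n^2$ to a medium set.*

*Proof.* Make a list containing $\lfloor n^2\mu_S\rfloor$ copies of each $S$, each carrying probability $1/n^2$. The unlisted probability is less than $(n+1)/n^2$, and we leave it unchanged.

While two listed sets cross, replace them by their union and intersection. This preserves the mean and does not decrease the value. It strictly increases the sum of the squared sizes of the listed sets, so it ends within $n^4$ steps.

Suppose that the final list has no medium set. Call a listed set small if its size is below $n/64$, and large otherwise. Let $T_0$ be a largest small set, or $\emptyset$ if there is none. Let $T_1$ be a smallest large set, or $N$ if there is none. Since no two listed sets cross, every small $S$ has $|S\setminus T_0|<k$, and every large $S$ has $|T_1\setminus S|<k$.

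Fewer than $n/32$ players lie outside $T_1\setminus T_0$. Hence more than $n/64$ of the pairs witnessing that $w$ is spread lie inside it. Over these pairs,

$$\sum|w_i-w_{i'}|>\frac n{64}\cdot\frac K{2n}=k.$$

On the other hand, this sum is at most the expected number of these pairs that are split by a set drawn from the lottery. A listed set splits at most $k-1$ of them, and any set splits at most $n/2$. The sum is therefore at most $k-1+(n+1)/(2n)\le k$, a contradiction. ∎

For a medium set $T$, the sets not crossing $T$ are covered by the intervals

$$[E,\,T\cup E]\ \ (E\subseteq N\setminus T,\ |E|<k),\qquad [T\setminus D,\,N\setminus D]\ \ (D\subseteq T,\ |D|<k). \tag{3}$$

There are $Q^{O(1)}$ of them, each with at most $63n/64$ free players. We can therefore solve a linear program whose constraints are indexed by these sets. The proof of the next lemma, which controls the precision, is in Appendix A.

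**Lemma 4.** *Let $\mu$ be a lottery of encoding length $Q^{O(1)}$ with mean $w$, and let $T$ be medium. Let $\mathcal F$ consist of the support of $\mu$ and all sets not crossing $T$. A cheap procedure finds*

- *an affine function $y$ with $y\ge f$ on $\mathcal F$, whose coefficients are multiples of $1/q$ in $[-\Lambda,\Lambda]$, and*
- *a lottery $\mu'$ with mean $w$, supported on sets with affinely independent characteristic vectors, such that $f(\mu')\ge y(w)-1/(8n^2)$.*

Alternating Lemmas 3 and 4 gives an upper bound that is valid on all sets.

**Lemma 5.** *Given a spread point $w$ of encoding length $Q^{O(1)}$, a cheap procedure finds either a profitable set or an affine function $\bar y$ with $\bar y\ge f$ on $2^N$ and $\bar y(w)\le1/2$. The coefficients of $\bar y$ are multiples of $1/q$, and $|\bar y_i|\le\Lambda$ for $i\in N$.*

*Proof.* Start with the lottery given by the level set $\{i\mid w_i\ge\theta\}$ for a uniform $\theta\in[0,1]$. It has mean $w$. Repeat the following round.

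Apply Lemma 3 to obtain a lottery $\mu$ and a medium set $T$ with $\mu_T\ge1/n^2$. If the support of $\mu$ contains a profitable set, return it. Otherwise $f(\mu)\le0$. Apply Lemma 4, and put

$$s=y(T)-f(T)\ge0,\qquad \bar y=y+s.$$

If $\bar y(w)\le1/2$, return $\bar y$. Otherwise begin the next round with $\mu'$.

We first check that $\bar y\ge f$ in every round. This is clear on $\mathcal F$. If $S$ crosses $T$, then $S\cap T$ and $S\cup T$ belong to $\mathcal F$, and

$$f(S)\le f(S\cap T)+f(S\cup T)-f(T)\le y(S)+y(T)-f(T)=\bar y(S).$$

We next bound the number of rounds. Let $f^*$ be the largest value of a lottery with mean $w$. Put $g=f^*-f(\mu)$ and $d=y(w)-f(\mu)$. Since $y\ge f$ on the support of $\mu$, we have $d\ge\mu_Ts\ge s/n^2$. Therefore

$$f^*\le\bar y(w)\le f(\mu)+2n^2d,$$

and so $d\ge g/(2n^2)$. In a round that does not return, $\bar y(w)>1/2$ and $f(\mu)\le0$ also give $d>1/(4n^2)$. It follows that

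$$f(\mu')-f(\mu)\ge d-\frac1{8n^2}\ge\frac d2\ge\max\Big\{\frac g{4n^2},\ \frac1{8n^2}\Big\}.$$

Such a round thus has $g\ge1/(8n^2)$, and it multiplies $g$ by at most $1-1/(4n^2)$. Initially $g\le2M$, so there are $O(n^2\log(nM))$ rounds. Each $\mu'$ is determined by its support and $w$, so encoding lengths do not accumulate. ∎

**Proof of Theorem 1.** For each guess, start the procedure of Lemma 1 on the face of $[0,1]^N$ agreeing with that guess. We regard this face as a box of dimension $n-2K$ and take $\rho=1/(4n\Lambda)$. Call a guess *live* until its procedure halts. Repeat the following steps.

- **Step 1.** Choose a maximal collection of pairwise disjoint live guesses, and let $H$ be the set of players they cover.
- **Step 2.** If $|H|<n/2$, maximize $f$ over the sets having fewer than $K$ members, or fewer than $K$ nonmembers, outside $H$. This takes $Q^{O(1)}$ recursive calls with free players $H$. Return a profitable set if one is found, and otherwise report that none exists.
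- **Step 3.** If $|H|\ge n/2$, apply Lemma 2 to the current proposals of the chosen guesses, and apply Lemma 5 to the resulting point $w$. Return a profitable set if one is found. Otherwise $\bar y(w)\le1/2$, so one of these proposals violates the inequality $\bar y\ge3/4$. Give this inequality to its procedure.

To see correctness, let $X$ be profitable. Every $\bar y$ produced has $\bar y(X)\ge1$. Hence $\bar y\ge3/4$ at all points within $\ell_\infty$-distance $\rho$ of $\chi_X$. By Lemma 1, every guess with which $\chi_X$ agrees stays live. By maximality in Step 1, $X$ cannot have both $K$ members and $K$ nonmembers outside $H$. Thus Step 2 answers correctly.

There are at most $(en/K)^{2K}=Q^{O(1)}$ guesses. Each receives a number of inequalities polynomial in $n$ and $\log M$, and these have polynomial encoding length. The whole algorithm is therefore cheap.

The recursion has depth $O(\log(n/k))$, and its leaves enumerate $2^{O(k)}$ sets. Along any branch, $\log M$ grows by at most $O(n\log^2n)$. Hence the parameter $Q$ of each subproblem is polynomial in the original one. This proves (2).

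Finally, the core and the least core are described by linear programs with coefficients in $\{0,\pm1\}$ and right-hand sides bounded by $M$. Separating a rational point $x$ amounts to maximizing $v(S)-x(S)$ over the intervals $[\{i\},N\setminus\{j\}]$ with $i\ne j$. After clearing denominators, this is the problem just solved. The equivalence of separation and optimization (Grötschel et al., 1988, Theorem 6.4.9) requires polynomially many such calls, at points of polynomial encoding length. ∎

**Remark 1.** Theorem 1 remains true if (1) is required only when all four sets $S\setminus T$, $T\setminus S$, $S\cap T$, and $N\setminus(S\cup T)$ have at least $k$ members. Such a function is $k$-coarsely convex on each interval obtained by fixing $k$ members and $k$ nonmembers. The sets in none of these intervals can be enumerated. For $k=1$, this is the classical class of crossing supermodular functions.

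### 3.2 The nucleolus

**Theorem 2.** *Let $(N,v)$ be an integer-valued game with $|v|\le M$ that has an imputation.*

*(a) If $v$ is $k$-coarsely convex and $k\le n/2$, its nucleolus can be computed in time $n^{O(k^2\log^2n)}(\log M)^{O(\log n)}$.*

*(b) If $v$ is $k$-distant convex, its nucleolus can be computed in time polynomial in $n^k$ and $\log M$.*

The difficulty is that the nucleolus depends on the largest excess among coalitions whose payoffs have not yet been fixed. These coalitions are not closed under union or intersection. The next proposition shows that the best of them lies near an unconstrained optimum, once a few players have been placed correctly. Its proof is in Appendix A.

**Proposition 2.** *Let $f:2^N\to\mathbb R$ be injective, and let $a\in\mathbb R^N$ be nonzero with $a(N)=0$. Let $S$ maximize $f$ subject to $a(S)\ne0$. For $R\subseteq N$, let $T(R)$ maximize $f(T)$ subject only to $T\cap R=S\cap R$.*

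*(a) If $f$ is $k$-coarsely convex and $k\le n/2$, some $R$ of size $O(k^2\log^2n)$ satisfies $|T(R)\triangle S|\le156k$.*

*(b) If $f$ is $k$-distant convex, some $R$ of size at most $4k$ satisfies $|T(R)\triangle S|<k$.*

**Proof of Theorem 2.** We use the scheme of Maschler, Peleg, and Shapley (1979), implemented with an oracle as in Könemann and Toth (2020, Lemma 3). Begin with the polytope $P$ of imputations. While $P$ is not a point, let $\mathcal S$ consist of the coalitions whose payoff is not constant on $P$, and replace $P$ by the set of its points minimizing the largest excess over $\mathcal S$. The dimension falls in each round, and the final point is the nucleolus.

The successive optimal values $\varepsilon_1,\varepsilon_2,\dots$ have polynomial encoding length. Indeed, they are the lexicographic minimum of a system in $(x,\varepsilon_1,\varepsilon_2,\dots)$ with coefficients in $\{0,\pm1\}$ and right-hand sides bounded by $M$.

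A coalition $S$ belongs to $\mathcal S$ if and only if $a(S)\ne0$ for some $a$ in a basis of the direction space of $P$. Each such $a$ has $a(N)=0$. Optimization and the computation of affine hulls reduce to separation (Grötschel et al., 1988, Chapter 6). It therefore suffices to solve polynomially many problems of the form

$$\max\{v(S)-x(S)\mid a(S)\ne0\}, \tag{4}$$

where $x$ and $a$ have polynomial encoding length.

Let $\Delta$ be a common denominator of the coordinates of $x$, and put

$$f(S)=2^n\Delta\,\big(v(S)-x(S)\big)+\sum_{i\in S}2^{i-1}.$$

This function is injective and integer-valued, and it has the same convexity property as $v$. Its maximizer subject to $a(S)\ne0$ solves (4).

Enumerate all $R$ of the size allowed in Proposition 2, together with all possible values of $S\cap R$. Maximize $f$ over each resulting interval, using Theorem 1 for (a) and the theorem of Mizutani (2024) quoted in Section 1.1 for (b). Then inspect all sets within distance $156k$ of the maximizers. By Proposition 2, the best inspected set with nonzero $a$-value solves (4). The enumeration contributes a factor $n^{O(k^2\log^2n)}$ in (a) and $n^{O(k)}$ in (b). ∎

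## 4 Applications

### 4.1 Synergies with coalition-specific costs

Let $u$ be an integer-valued game in which every two players are strict complements:

$$u(S\cup\{i,j\})-u(S\cup\{i\})-u(S\cup\{j\})+u(S)\ge1 \tag{5}$$

for all $S$ and all distinct $i,j\notin S$. Organizing a nonempty coalition $S$ costs $c(S)\in\{0,\dots,\gamma\}$, and $c(\emptyset)=0$. No other assumption is made on $c$. Let $v=u-c$.

Mizutani (2024, Example 1.2) observes that perturbations of this kind are $O(\gamma)$-distant convex. For inputs of polynomial bit length, this gives time $n^{O(\gamma)}$, which is no better than enumeration once $\gamma$ has order $n$. Coarse convexity replaces $\gamma$ by $\sqrt\gamma$, up to logarithmic factors.

**Proposition 3.** *Let $1\le\gamma\le n^2/32$.*

*(a) The game $v$ is $\lceil\sqrt{2\gamma}\,\rceil$-coarsely convex.*

*(b) Testing whether a given allocation belongs to the core of $v$ requires at least $2^{\lfloor\sqrt\gamma\rfloor-1}$ evaluations in the worst case, even if $u$ is known.*

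For inputs of polynomial bit length, Theorem 1 therefore tests core membership and finds a least-core allocation in time $2^{O(\sqrt\gamma\log^2n)}$. Within the stated range, (2) and part (b) show that core membership can be tested in subexponential time exactly when $\gamma=o(n^2)$.

### 4.2 Production with productivity shocks

Suppose that potential output $u$ is nonnegative, with $u(\emptyset)=0$, and grows by a factor of at least $\alpha>1$ whenever a player joins a nonempty coalition. Actual output is $v(S)=\theta(S)u(S)$, where $\theta(S)\in[1,\beta]$ is an arbitrary productivity shock. Shocks can make a player's marginal contribution negative even at the grand coalition, so violations of (1) can occur at any distance.

Let $k=\lceil\log(2\beta)/\log\alpha\rceil$. If $S$ and $T$ cross, then

$$v(S\cup T)\ge\alpha^k\max\{u(S),u(T)\}\ge2\max\{v(S),v(T)\}.$$

Thus $v$ is $k$-coarsely convex for a $k$ independent of $n$, and so is its sum with any convex game. For fixed $\alpha$ and $\beta$ and integer worths, Theorems 1 and 2 give quasi-polynomial algorithms for these games.

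## 5 Conclusion

Convexity between groups of a fixed size suffices to compute the core, the least core, and the nucleolus of an integer-valued game in quasi-polynomial time. For worths of polynomial bit length, convexity at any sublinear scale suffices to decide core nonemptiness in subexponential time. Under $k$-distant convexity with fixed $k$, the nucleolus can be computed in polynomial time.

The main remaining question is whether the factor $\log(n/k)$ in the exponent of (2) can be removed. This is open even for $k=2$. Our algorithms also rely on the ellipsoid method, and their running times depend on $\log M$. A combinatorial, strongly polynomial algorithm for the nucleolus of $3$-distant convex games would be a natural next step.

## Appendix A. Omitted proofs in Section 3

### Proof of Lemma 4

Identify affine functions with their coefficient vectors, and run the procedure of Lemma 1 on $[-\Lambda,\Lambda]^{n+1}$ with $\rho=1/q$. Given a proposal $z$, round each coefficient up to a multiple of $1/q$, obtaining $y$. Then $z\le y\le z+(n+1)/q$ on $[0,1]^N$.

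Maximize the integer-valued function $q(f-y)$ over $\mathcal F$, using recursive calls on the intervals (3) and direct evaluation on the support of $\mu$. Answer with an inequality in the variable $z'$ as follows.

- If some $S\in\mathcal F$ has $f(S)>y(S)$, *record* $S$ and answer $z'(S)\ge f(S)$.
- Otherwise, *accept* $y$ and answer $z'(w)\le y(w)-(n+2)/q$.

In both cases, $z$ violates the answer.

When the procedure halts, let $\mathcal G$ consist of the recorded sets, the support of $\mu$, the empty set, and all singletons. Compute a basic optimal solution $\mu'$ of the linear program maximizing the value of a lottery on $\mathcal G$ with mean $w$. This program is feasible because of $\mu$.

Its dual minimizes $z'(w)$ subject to $z'\ge f$ on $\mathcal G$. Since $\mathcal G$ contains the empty set and the singletons, the dual has an optimal vertex $z^*$. We have $z^*(w)=f(\mu')$, and Cramer's rule bounds the coefficients of $z^*$ by $\Lambda-1$ in absolute value.

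The cube $z^*+[0,1/q]^{n+1}$ lies in the box and satisfies every answer of the first kind. By Lemma 1, one of its points $z'$ violates an answer of the second kind. The corresponding accepted $y$ satisfies

$$y(w)<z'(w)+\frac{n+2}q\le f(\mu')+\frac{2n+3}q=f(\mu')+\frac1{8n^2}.$$

Return $\mu'$ and an accepted $y$ with the smallest value of $y(w)$. ∎

### Proof of Proposition 2(b)

In this proof and the next, call a set $T$ *better* if $f(T)>f(S)$. Every better set has $a(T)=0$. Since $a(N)=0$, the setting is unchanged when all sets are replaced by their complements.

We first show that some $B\subseteq N\setminus S$ with $|B|\le2k$ has the following property:

$$\text{if $T$ is better, $T\cap B=\emptyset$, and $|T\triangle S|\ge k$, then $S\cap T$ is better.} \tag{6}$$

For any such $T$, inequality (1) implies that $S\cap T$ or $S\cup T$ is better. Call $E\subseteq N\setminus S$ *improving* if $S\cup E$ is better. Every improving set has $a(E)=-a(S)\ne0$.

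**Case 1.** Some improving set $B$ has at most $k$ members.

Suppose that $T$ violates (6). Then $T\setminus S$ is improving. The better sets $T$ and $S\cup B$ are at distance at least $k$, and their intersection $S\cap T$ is not better. Hence their union is better. Thus $B$, $T\setminus S$, and their disjoint union all have the same nonzero $a$-value, which is impossible.

**Case 2.** Every improving set has more than $k$ members.

It suffices to find $B$ meeting every improving set. Suppose instead that every set of at most $2k$ players is disjoint from some improving set, and hence from a minimal one.

Choose minimal improving sets $E_1,E_2,\dots$ as follows, writing $I_j=E_1\cap\dots\cap E_j$. While $|I_j|\ge k$, let $E_{j+1}$ avoid $k$ members of $I_j$. Let $m\ge2$ be the first index with $|I_m|<k$. Choose a $k$-subset of $I_{m-1}$ containing $I_m$ and a $k$-subset of $E_m$, and let $E_{m+1}$ avoid both. Then $I_{m+1}=\emptyset$.

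Every nonempty union of these sets is improving, by induction on its largest index. Indeed, let $U$ be a nonempty union of sets preceding $E_j$. By construction, $|U\setminus E_j|\ge k$. If $E_j\subseteq U$, there is nothing to prove. Otherwise $U\cap E_j$ is not improving, by minimality. Applying (1) to $S\cup U$ and $S\cup E_j$ then shows that $U\cup E_j$ is improving.

Inclusion–exclusion now gives the contradiction

$$0=a(I_{m+1})=\sum_{\emptyset\ne J\subseteq\{1,\dots,m+1\}}(-1)^{|J|+1}\,a\Big(\bigcup_{j\in J}E_j\Big)=-a(S).$$

This proves (6).

By complementation, some $A\subseteq S$ with $|A|\le2k$ makes $S\cup T$ better whenever $T$ is better, $T\supseteq A$, and $|T\triangle S|\ge k$. Let $R=A\cup B$ and $T=T(R)$. If $|T\triangle S|\ge k$, then $T$, $S\cap T$, and $S\cup T$ are all better. This gives $a(S)=a(S\cap T)+a(S\cup T)-a(T)=0$, a contradiction. ∎

### Proof of Proposition 2(a)

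Among the sets $U$ with $U\cap R=S\cap R$, let $L(R)$ maximize $f$ subject to $|U\setminus S|\le2k$, and let $V(R)$ maximize $f$ subject to $|S\setminus U|\le2k$. We begin with three observations.

**(i)** *None of $T(R)$, $L(R)$, and $V(R)$ crosses $S$. In particular, $T(R)\in\{L(R),V(R)\}$.*

Suppose that one of them, $W$, crosses $S$. Both $S\cap W$ and $S\cup W$ are feasible in the problem defining $W$, so both have smaller values than $W$. By (1), both are better. Since $W$ is better too, $a(S)=0$, a contradiction.

**(ii)** *Let $T=L(R)$ cross a set $U$ that is disjoint from $R\setminus S$. If $|T\setminus S|<k$ and $|U\setminus S|<k$, then $f(T\cap U)>f(U)$.*

The set $T\cup U$ is feasible in the problem defining $T$, so $f(T\cup U)<f(T)$. Now apply (1).

**(iii)** *If two better sets cross, their intersection has $a$-value zero.*

By (1), their union or their intersection is better. The $a$-values of the union and the intersection sum to zero, so both vanish.

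The main step brings $L(R)$ near $S$ while avoiding a prescribed set of players.

**Lemma 6.** *Suppose that each $R\subseteq N$ is assigned a set $R^+\supseteq R$ with $|R^+\setminus R|\le h$, and a set $F(R)\subseteq N\setminus R^+$ with $|F(R)|\le b$. Then for every $R_1\subseteq N$ there are $R\supseteq R_1$ and $A\subseteq S\setminus F(R)$ such that*

$$|L(R^+\cup A)\triangle S|\le12(k+b),\qquad |(R^+\cup A)\setminus R_1|=O(h+b+k^2\log^2n).$$

*Proof.* Put

$$t=2\lceil\log k\rceil+2,\qquad p=\lceil96t(k+2t\ln n)\rceil,\qquad r=3p+1.$$

Then $r=O(k\log n)$. Call $U$ *far* if $|U\triangle S|>12(k+b)$. By (i), a far set of the form $L(R)$ has fewer than $k$ members outside $S$. It is also better.

**Step 1: three stages.** For $s=1,2,3$, given $R_s$, put $F_s=F(R_s)$. If $L(R_s^+\cup A)$ is not far for some $A\subseteq S\setminus F_s$ with $|A|\le kr(1+\log n)$, stop and take $R=R_s$.

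Otherwise, start from $P=R_s^+$. As long as adding at most $kr$ players of $S\setminus F_s$ to $P$ can reduce $|S\setminus L(P)|$ to at most half its value, make such an addition. This happens at most $\log n$ times. Let $P_s$ be the final set, and put $D_s=S\setminus L(P_s)$. Then $|D_s|>11k+12b$.

For every $A\subseteq S\setminus F_s$ with $|A|\le kr$, the set $T=L(P_s\cup A)$ is far and satisfies

$$|D_s\setminus T|\ge|D_s|/2-k. \tag{7}$$

To prove (7), note that $T$ does not cross $L(P_s)$. Otherwise, by (ii), their intersection would contradict the optimality of $L(P_s)$. If $|T\setminus L(P_s)|<k$, then (7) is immediate. If $|L(P_s)\setminus T|<k$, it follows from $|S\setminus T|>|D_s|/2$.

Call $j\notin S$ *stuck* at stage $s$ if some $A\subseteq S\setminus F_s$ with $|A|\le r$ has the following property: $j\in L(P_s\cup A')$ whenever $A\subseteq A'\subseteq S\setminus F_s$ and $|A'|\le kr$. Let $E_s$ be the set of stuck players. Then $|E_s|<k$. Otherwise, the union $A'$ of the witnesses for $k$ stuck players would give a far set $L(P_s\cup A')$ with at least $k$ members outside $S$. Put $R_{s+1}=P_s\cup F_s\cup E_s$.

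Each stage adds $O(h+b+k^2\log^2n)$ players, so the lemma holds if we stop at some stage. Suppose that all three stages are completed. We derive the contradiction $a(S)=0$. Note that $F_1,F_2,F_3$ are pairwise disjoint, and so are $E_1,E_2,E_3$, because $F_s$ and $E_s$ are disjoint from $R_s$.

**Step 2: a separating family.** For each pair $\pi=(i,j)\in S\times(N\setminus S)$, fix a stage $s(\pi)$ with $i\notin F_{s(\pi)}$ and $j\notin E_{s(\pi)}$. This is possible because at most two stages are excluded.

For each stage $s$, draw $p$ *tokens* uniformly from $D_s\setminus(F_1\cup F_2\cup F_3)$, with replacement. Each pair $\pi$ retains each of the $3p$ tokens with probability $1-1/t$. All these choices are independent.

For $\pi=(i,j)$ and $s=s(\pi)$, let $A$ consist of $i$ and the tokens retained by $\pi$. Then $A\subseteq S\setminus F_s$ and $|A|\le r$. Since $j$ is not stuck, there is $A'$ with $A\subseteq A'\subseteq S\setminus F_s$ and $|A'|\le kr$ such that $j\notin L(P_s\cup A')$. Take the first such $A'$ in a fixed order, and put $T_\pi=L(P_s\cup A')$. This set is better, contains $i$ and all tokens retained by $\pi$, and does not contain $j$.

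Call a nonempty set $\Pi$ of pairs *ample* if, for every $\pi\in\Pi$, at least $k$ players lie outside $T_\pi$ and inside $T_{\pi'}$ for all other $\pi'\in\Pi$. We claim that, with positive probability, every nonempty $\Pi$ of size at most $t$ is ample.

Fix such a $\Pi$ and $\pi\in\Pi$, and let $s=s(\pi)$. Call a token of stage $s$ *suitable* if it is retained by every member of $\Pi$ except $\pi$, and not by $\pi$. Each token of stage $s$ is suitable independently, with probability at least $t^{-1}(1-1/t)^{t-1}\ge1/(3t)$.

Condition on all retention decisions and on the values of the tokens retained by $\pi$. This determines $T_\pi$, while the suitable tokens remain independent and uniform. Reveal them one at a time. Until $k$ distinct players outside $T_\pi$ have appeared, (7) leaves at least

$$|D_s|/2-2k-3b\ge|D_s|/4$$

possible values that give a new such player. Each suitable token therefore succeeds with conditional probability at least $1/4$.

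Hence the probability of failure for $(\Pi,\pi)$ is at most the probability that a binomial variable with parameters $p$ and $1/(12t)$ is below $k$. By the Chernoff bound, this is at most $\exp(-p/(96t))<n^{-2t}$. There are at most $n^{2t}$ choices of $(\Pi,\pi)$, which proves the claim. Fix an outcome with this property.

**Step 3: all intersections have $a$-value zero.** Write $T_\Pi=\bigcap_{\pi\in\Pi}T_\pi$. We first show that $T_\Pi$ is better whenever $\Pi$ is ample.

Intersect the sets in nonincreasing order of their stages. Let $U$ be the current intersection, and let $T_\pi$ be the next set, of stage $s$. The two sets cross by ampleness. Moreover, $U$ is contained in the first set, whose stage is at least $s$. Thus $U$ avoids $P_s\setminus S$ and has fewer than $k$ members outside $S$. By (ii), $f(U\cap T_\pi)>f(U)$, as required.

Now suppose that $\Pi$ is a minimal nonempty set of pairs with $a(T_\Pi)\ne0$. It is not ample, so $|\Pi|>t$. For nonempty $\Gamma\subseteq\Pi$, let the *cell* $C_\Gamma$ consist of the players who belong to $T_\pi$ for all $\pi\in\Gamma$ and for no $\pi\in\Pi\setminus\Gamma$. Inclusion–exclusion and minimality give

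$$a(C_\Gamma)=\sum_{\Gamma\subseteq\Gamma'\subseteq\Pi}(-1)^{|\Gamma'\setminus\Gamma|}\,a(T_{\Gamma'})=\pm a(T_\Pi)\ne0. \tag{8}$$

Thus every such cell is nonempty.

Split $\Pi$ into $\Pi_1$ and $\Pi_2$, each of size at least $t/2$, and note that $2^{t/2}-1\ge k$. For $\pi\in\Pi_1$, the cells indexed by $(\Pi_1\setminus\{\pi\})\cup\Gamma$ with $\emptyset\ne\Gamma\subseteq\Pi_2$ supply the $k$ players required for ampleness. Hence $\Pi_1$ is ample. The cells indexed by $\Pi_1\cup\Gamma$ with $\Gamma\subsetneq\Pi_2$ show that $|T_{\Pi_1}\setminus T_{\Pi_2}|\ge k$. The same holds with the indices exchanged.

Therefore $T_{\Pi_1}$ and $T_{\Pi_2}$ are better and cross. By (iii), $a(T_\Pi)=0$, contrary to the choice of $\Pi$.

We conclude that $a(T_\Pi)=0$ for every nonempty $\Pi$. Apply the first equality in (8) to the set of all pairs. It shows that every cell with a nonempty index has $a$-value zero. Since $T_{(i,j)}$ contains $i$ but not $j$ for all $i\in S$ and $j\notin S$, the set $S$ is a disjoint union of such cells. Hence $a(S)=0$, a contradiction. ∎

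We now complete the proof of Proposition 2(a). Apply Lemma 6 to the complemented setting with $h=b=0$. It shows that every $R$ has an extension $R^+$ by $O(k^2\log^2n)$ players such that $|V(R^+)\triangle S|\le12k$.

Put $F(R)=V(R^+)\triangle S$, and apply Lemma 6 again, with $b=12k$ and $R_1=\emptyset$. We obtain a set $R^*=R^+\cup A$ of size $O(k^2\log^2n)$ with $|L(R^*)\triangle S|\le156k$. Since $A$ avoids $F(R)$, the set $V(R^+)$ agrees with $S$ on $R^*$, and so $V(R^*)=V(R^+)$. By (i), $T(R^*)$ is either $L(R^*)$ or $V(R^*)$, and both are within distance $156k$ of $S$. ∎

## Appendix B. Omitted proofs in Section 4

### Proof of Proposition 3

(a) Add the players of $S\setminus T$ and of $T\setminus S$ to $S\cap T$ in fixed orders, and sum (5) over the resulting grid. This gives

$$u(S\cup T)+u(S\cap T)-u(S)-u(T)\ge|S\setminus T|\,|T\setminus S|.$$

Subtracting $c$ lowers the left-hand side by at most $2\gamma$.

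(b) Let $u(S)=\binom{|S|}2+\gamma|S\cap\{1\}|$ and $x_i=i-1$. Let $\iota(S)$ be the number of pairs $j<i$ with $j\notin S$ and $i\in S$. Then $x(S)=\binom{|S|}2+\iota(S)$. If $c(S)=\gamma$ for every nonempty $S$, then $x$ belongs to the core.

Now take any $H\subseteq\{1,\dots,\lfloor\sqrt\gamma\rfloor\}$ containing player 1, and change $c(H)$ to $0$. The excess of $H$ becomes $\gamma-\iota(H)\ge\gamma-\gamma/4>0$. There are $2^{\lfloor\sqrt\gamma\rfloor-1}$ such sets, and an algorithm must evaluate all of them before declaring that $x$ belongs to the core. ∎
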